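# AN ELEMENTARY PROOF OF TANAKA'S CONVERGENCE THEOREM FOR PATTERN CLASSIFICATION BY LEARNING

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

A machine which learns to classify patterns has to estimate a decision function from the patterns it has already seen. When successive patterns are dependent, the function to be estimated changes with the history, and the machine must follow a moving target. K. Tanaka [13] studied this problem both with and without a teacher, along the lines of V. Dupač's dynamic stochastic approximation [5]. He expanded the target in orthonormal functions and estimated each coefficient by recursive averaging with non-negative gains $\gamma_n$, where $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

His main theorem (Theorem 4.1 of [13], repeated for self-learning as Theorem 5.1) states that the error $u_n$ of each coefficient tends to zero with probability one, in mean square, and in every mean of lower order. It rests on the following assumptions:

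- the squared displacement of the target is at most $\gamma_{n+1}M_n$, where $\sum M_n<\infty$;
- the conditional variance of an observation grows at most quadratically in the error and the displacement;
- the first error has a finite second moment. This is tacit in his statement, and is needed only for the assertions about means.

The proofs known to us obtain convergence with probability one from martingale theory. Tanaka constructs a supermartingale, identifies its limit along a subsequence, and treats the mean square by a second lemma. The shortest standard route, that of Gladyshev [7] and Robbins and Siegmund [12], streamlines this argument but still rests on the supermartingale convergence theorem. The short proofs of Dvoretzky's theorem [6] by Wolfowitz [15] and by Derman and Sacks [4] use the conditional form of Kolmogorov's inequality (see the account in [14]). The recent method of Karandikar, Rao and Vidyasagar [8] combines the convergence of $L^2$-bounded martingales with a lemma of Kronecker's type.

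In this paper we show that none of these tools is needed. We use the convexity of the square twice, once in the mean and once on each path. This bounds $\sup_{n\ge m}u_n^2$ by a sum of non-negative terms whose expectations can be added directly. Under Tanaka's assumptions we obtain

$$\lim_{m\to\infty}E\Big[\sup_{n\ge m}u_n^2\Big]=0, \tag{1.1}$$

which contains his three conclusions at once. The proof uses no martingale theorem, maximal inequality, stopping time or infinite product, and needs no separate argument for the mean square. It is complete in about as many lines as the standard route takes when the supermartingale convergence theorem is quoted without proof.

Several of the ideas are old. The estimate in the mean is of the kind used since Robbins and Monro [11]. The distinction between small and large errors comes from Dvoretzky [6] and Derman and Sacks [4]. Closest in spirit is the principle that a slowly varying sequence tends to zero if its squares are summable against divergent weights. It was used by Davenport, Erdős and LeVeque [3] and Lyons [10] for averages of bounded variables, and by Alber, Iusem and Solodov [1] for deterministic iterations. Li and Milzarek [9] apply it with unbounded noise, which they first control by martingale convergence. What we add is the weight (2.5) below, which makes such control unnecessary here. Our claim concerns the proof; we claim no priority for (1.1) itself.

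The paper has five sections. Section 2 contains the whole argument, in Lemma 1, together with a standard lemma used only for orders of convergence. Section 3 recalls the model. Sections 4 and 5 deduce the four theorems of [13], for learning with a teacher and for self-learning respectively.

## § 2. Preliminaries.

Let $\{u_n\}_{n=1}^\infty$ and $\{z_n\}_{n=1}^\infty$ be square integrable real random variables, and let $\{\gamma_n\}_{n=1}^\infty$ be non-negative numbers, such that

$$u_{n+1}=(1-\gamma_{n+1})u_n+\gamma_{n+1}z_n. \tag{2.1}$$

For each $n$, let $\mathcal F_n$ be a $\sigma$-field with respect to which $u_n$ is measurable. We write

$$b_n=E[z_n\mid\mathcal F_n],\qquad \sigma_n^2=\operatorname{Var}[z_n\mid\mathcal F_n],\qquad v_n=E[u_n^2],\qquad B_n=\gamma_{n+1}E[b_n^2],$$

and consider three conditions:

(A1) $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$,

(A2) $\sum B_n<\infty$,

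(A3) there is a constant $K\ge1$ such that $\sigma_n^2\le K(1+u_n^2)$ with probability one for all $n$.

**LEMMA 1.** *If* (A1)–(A3) *hold, then* $\lim_{m\to\infty}E[\sup_{n\ge m}u_n^2]=0$.

PROOF. Write $\gamma$ for $\gamma_{n+1}$. Discarding finitely many indices, we may assume $K\gamma\le\frac12$. By convexity,

$$\big((1-\gamma)x+\gamma y\big)^2\le(1-\gamma)x^2+\gamma y^2. \tag{2.2}$$

We first use (2.2) in the mean. Since $E[u_{n+1}^2\mid\mathcal F_n]=((1-\gamma)u_n+\gamma b_n)^2+\gamma^2\sigma_n^2$, we have

$$v_{n+1}\le(1-\gamma)v_n+B_n+\gamma^2E[\sigma_n^2]. \tag{2.3}$$

By (A3), this gives $\frac12\gamma v_n\le v_n-v_{n+1}+B_n+K\gamma^2$. Summing over $n$, we obtain

$$\sum\gamma_{n+1}v_n<\infty,\qquad\text{and hence}\qquad\liminf_{n\to\infty}v_n=0. \tag{2.4}$$

We next use (2.2) on each path. Fix $0<\delta\le1$ and put

$$r_n=\rho_n\gamma z_n^2,\qquad \rho_n=\begin{cases}2\gamma&\text{if }u_n^2\le\delta,\\ 1&\text{if }u_n^2>\delta.\end{cases} \tag{2.5}$$

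In the first case, $u_{n+1}^2\le2u_n^2+2\gamma^2z_n^2\le2\delta+r_n$. In the second, $u_{n+1}^2\le u_n^2+r_n$ by (2.2). Induction on $n\ge m$ therefore gives $u_n^2\le2\delta+u_m^2+\sum_{k=m}^{n-1}r_k$, so that

$$E\Big[\sup_{n\ge m}u_n^2\Big]\le2\delta+v_m+\sum_{k\ge m}E[r_k]. \tag{2.6}$$

The weight $\rho_n$ is $\mathcal F_n$-measurable, and in both cases $\rho_n\le1$ and $\rho_n(1+u_n^2)\le4\gamma+2u_n^2/\delta$. Hence, by (A3),

$$E[r_n]=\gamma E\big[\rho_n(b_n^2+\sigma_n^2)\big]\le B_n+4K\gamma^2+\frac{2K}{\delta}\,\gamma v_n ,$$

which is summable by (A1), (A2) and (2.4). Thus the right side of (2.6) has lower limit $2\delta$ as $m\to\infty$. The left side is non-increasing in $m$, so its limit is at most $2\delta$. Since $\delta$ is arbitrarily small, the lemma follows. ∎

The proof does not even require the $\sigma$-fields $\mathcal F_n$ to increase, so no martingale is concealed in it.

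The next lemma is a form of Chung's lemma [2], and its proof is the usual induction. It plays no part in the main theorem.

**LEMMA 2.** *Let $\gamma_n=a/n^\alpha$, where $a>0$ and $0<\alpha<1$, and let $\kappa,C>0$. If non-negative numbers $v_n$ satisfy*

$$v_{n+1}\le\big(1-\tfrac12\gamma_{n+1}\big)v_n+C\gamma_{n+1}n^{-\kappa} \tag{2.7}$$

*for all large $n$, then $v_n=O(n^{-\kappa})$.*

PROOF. Choose $n_0$ so that (2.7) and $4\kappa/n\le\gamma_{n+1}\le1$ hold for $n\ge n_0$. Choose $L\ge4C$ with $v_{n_0}\le Ln_0^{-\kappa}$. If $n\ge n_0$ and $v_n\le Ln^{-\kappa}$, then

$$v_{n+1}\le Ln^{-\kappa}\big(1-\tfrac14\gamma_{n+1}\big)\le Ln^{-\kappa}(1-\kappa/n)\le L(n+1)^{-\kappa},$$

because $(1+1/n)^{-\kappa}\ge1-\kappa/n$. ∎

## § 3. The model and the Bayes decision rule.

We recall the model of [13]. At instant $n$ there appears a pair $(x^n,\theta^n)$, where $x^n$ is a pattern in a space $X_n$ and $\theta^n\in\{\theta_1,\dots,\theta_s\}$ is its category. From now on, $\mathcal F_n$ is the $\sigma$-field generated by the first $n$ pairs, and $\mathcal F_0$ is trivial. Given $\mathcal F_{n-1}$, the pair $(x^n,\theta^n)$ has a conditional density $p_n(x,\theta)$. No independence is assumed.

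For two categories, the Bayes rule assigns $x^n$ to $\theta_1$ or to $\theta_2$ according as

$$D_n(x)=p_n(x,\theta_1)-p_n(x,\theta_2) \tag{3.1}$$

is non-negative or negative at $x=x^n$. When the categories are not revealed, the object of learning is instead the mixture

$$\bar p_n(x)=\sum_{i=1}^s p_n(x,\theta_i), \tag{3.2}$$

whose modes are taken to represent the categories.

On each $X_n$ an orthonormal system $\varphi_1^{(n)},\dots,\varphi_N^{(n)}$ is given. The least squares approximation to $D_n$ or $\bar p_n$ in this system is determined by the Fourier coefficients, and these are what we have to estimate. As in [13], the integrals defining them are understood to converge absolutely. We shall not need $D_n$ or $\bar p_n$ to have a limit.

## § 4. Learning with a teacher.

Let $s=2$, and suppose that a teacher reveals $\theta^n$. Put $Y_j^{(n)}=\varphi_j^{(n)}(x^n)$ if $\theta^n=\theta_1$, and $Y_j^{(n)}=-\varphi_j^{(n)}(x^n)$ otherwise. The $j$-th Fourier coefficient of $D_n$ is then

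$$c_{j*}^{(n)}=\int_{X_n}\varphi_j^{(n)}D_n\,dx=E\big[Y_j^{(n)}\mid\mathcal F_{n-1}\big]. \tag{4.1}$$

Tanaka's algorithm is

$$c_j^{(0)}=0,\qquad c_j^{(n+1)}=c_j^{(n)}+\gamma_{n+1}\big(Y_j^{(n+1)}-c_j^{(n)}\big), \tag{4.2}$$

with non-negative gains $\gamma_n$. For $n\ge1$, we denote the error and the displacement of the target by

$$u_j^{(n)}=c_j^{(n)}-c_{j*}^{(n)},\qquad \Delta_j^{(n)}=c_{j*}^{(n)}-c_{j*}^{(n+1)}.$$

Both are $\mathcal F_n$-measurable. (The displacement is written $\theta_j^{(n)}$ in [13].)

**THEOREM 4.1.** *Suppose that there are non-negative numbers $M_n$ and positive constants $K_1,K_2,K_3$ such that, with probability one for all $j$ and all $n\ge1$,*

$$\sum\gamma_n=\infty,\qquad\sum\gamma_n^2<\infty, \tag{4.3}$$

$$\big(\Delta_j^{(n)}\big)^2\le\gamma_{n+1}M_n,\qquad\sum M_n<\infty, \tag{4.4}$$

$$\operatorname{Var}\big[Y_j^{(n+1)}\mid\mathcal F_n\big]\le K_1\big(u_j^{(n)}\big)^2+K_2\big(\Delta_j^{(n)}\big)^2+K_3. \tag{4.5}$$

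*Then $P[\lim_{n\to\infty}u_j^{(n)}=0]=1$ for every $j$. If also*

$$E\big[(u_j^{(1)})^2\big]<\infty, \tag{4.6}$$

*then*

$$\lim_{m\to\infty}E\Big[\sup_{n\ge m}\big(u_j^{(n)}\big)^2\Big]=0,\qquad\text{and}\qquad\lim_{n\to\infty}E\big[|u_j^{(n)}|^{2\beta}\big]=0\quad\text{for all }0<\beta\le1. \tag{4.7}$$

Condition (4.6) is not an addition to Tanaka's hypotheses. His proof invokes it as condition (A1) of [13], and it is automatic if his variance bound is read as applying to the first observation as well. Example 4.1 below shows that it cannot be dropped from the assertion about the mean square.

PROOF. Fix $j$, drop it from the notation, and write the instant as a subscript. With $\gamma=\gamma_{n+1}$ and $e_{n+1}=Y_{n+1}-c_{*,n+1}$, the algorithm (4.2) reads

$$u_{n+1}=(1-\gamma)(u_n+\Delta_n)+\gamma e_{n+1}.$$

This is (2.1) with

$$z_n=b_n+e_{n+1},\qquad b_n=(1-\gamma)\Delta_n/\gamma. \tag{4.8}$$

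If $\gamma=0$, then $\Delta_n=0$ by (4.4), and we take $b_n=0$. By (4.1), $z_n$ has conditional mean $b_n$, and its conditional variance is the left side of (4.5).

By (4.4), we have $\gamma b_n^2\le(1-\gamma)^2M_n$, which gives (A2). Also by (4.4), the $\Delta_n$ are uniformly bounded, so (4.5) gives (A3). Under (4.6), these bounds show by induction that every $u_n$ and $z_n$ is square integrable. Lemma 1 now yields the first limit in (4.7).

Both $u_m^2$ and $\limsup_n u_n^2$ are at most $\sup_{n\ge m}u_n^2$. Hence $E[u_m^2]\to0$, and $\limsup_n u_n^2=0$ with probability one. Moreover $E[|u_m|^{2\beta}]\le(E[u_m^2])^\beta\to0$.

Finally, if (4.6) is not assumed, multiply all $u_n$ and $z_n$ by the indicator of the event $\{|u_1|\le L\}\in\mathcal F_1$. This preserves (2.1), (A2) and (A3), and makes the first term bounded. Thus $u_n\to0$ with probability one on that event, and we let $L\to\infty$. ∎

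We turn to the order of convergence in mean square.

**THEOREM 4.2.** *Suppose that* (4.5) *and* (4.6) *hold, and that for some constant $C_0$ and all $n\ge1$*

$$\gamma_n=a/n^\alpha,\qquad a>0,\qquad\tfrac12<\alpha<1, \tag{4.9}$$

$$E\big[(\Delta_j^{(n)})^2\big]\le C_0n^{-2\omega},\qquad\omega>\alpha. \tag{4.10}$$

*Then*

$$E\big[(u_j^{(n)})^2\big]=\begin{cases}O(n^{-2(\omega-\alpha)})&\text{if }\omega<\frac32\alpha,\\ O(n^{-\alpha})&\text{if }\omega\ge\frac32\alpha.\end{cases} \tag{4.11}$$

PROOF. We keep the notation (4.8). By (4.5), (4.6), (4.10) and induction, all $u_n$ and $z_n$ are square integrable. Inequality (2.3) used only (2.1) and $0\le\gamma\le1$, so it holds for large $n$. In it we have

$$B_n=\gamma\cdot O(n^{-2(\omega-\alpha)}),\qquad E[\sigma_n^2]\le K_1v_n+O(1).$$

Since $K_1\gamma\le\frac12$ for large $n$ and $\gamma=O(n^{-\alpha})$, we obtain (2.7) with $\kappa=\min\{\alpha,\,2(\omega-\alpha)\}$. Lemma 2 gives (4.11). ∎

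**EXAMPLE 4.1.** Let $N=1$, $X_n=(0,1)$ and $\gamma_n=1/n$. Let all patterns and categories be independent, each category having probability $\frac12$. Let $x^1$ have density $\frac12x^{-1/2}$, and put $\varphi_1^{(1)}(x)=2^{-1/2}x^{-1/4}$. For $n\ge2$, let $x^n$ be uniform and put $\varphi_1^{(n)}=1$.

Then every $c_{1*}^{(n)}$ vanishes, and (4.3)–(4.5) hold. But $u_1^{(n)}=(Y_1^{(1)}+\dots+Y_1^{(n)})/n$, where the first summand has infinite variance and the others are bounded. Hence $E[(u_1^{(n)})^2]=\infty$ for every $n$.

## § 5. Self-learning.

Now let $s$ be arbitrary, and suppose that the categories are not revealed. Put $Y_j^{(n)}=\varphi_j^{(n)}(x^n)$. The $j$-th Fourier coefficient of the mixture (3.2) is

$$c_{j*}^{(n)}=\int_{X_n}\varphi_j^{(n)}\bar p_n\,dx=E\big[Y_j^{(n)}\mid\mathcal F_{n-1}\big]. \tag{5.1}$$

We define $c_j^{(n)}$ by (4.2), which now involves only the unclassified patterns. We define $u_j^{(n)}$ and $\Delta_j^{(n)}$ as before.

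**THEOREM 5.1.** *If these quantities satisfy* (4.3)–(4.5), *then $P[\lim_{n\to\infty}u_j^{(n)}=0]=1$ for every $j$. If they also satisfy* (4.6), *then* (4.7) *holds.*

**THEOREM 5.2.** *If these quantities satisfy* (4.5), (4.6), (4.9) *and* (4.10), *then* (4.11) *holds.*

PROOF OF THEOREMS 5.1 AND 5.2. The proofs in Section 4 used the definition of $Y_j^{(n)}$ only through its $\mathcal F_n$-measurability and the identity $c_{j*}^{(n)}=E[Y_j^{(n)}\mid\mathcal F_{n-1}]$. Both hold here, the latter by (5.1). ∎
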